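# Sharp Temperature Scaling for Gaussian Attention: Head Dimension and the Expected Log Maximum Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention flattens as the context length $L$ grows, unless the logits are multiplied by a growing inverse temperature. For independent isotropic Gaussian queries and keys of dimension $d$, Hilton-Jones, Norman and Zhu showed that a scaling of $\Omega(\sqrt{\log L})$ is necessary to keep the expected log maximum probability above a constant. We prove that the necessary and sufficient order in this model is $(\log L)^{1/2+1/d}$, uniformly in $d$. The earlier bound is therefore not attained in any fixed dimension. For centred Gaussian queries and arbitrary covariances, the order is $\sqrt{\log L/D(\log\log L)}$, where $D$ is the distortion-rate function of the query-key spectrum. This result is non-asymptotic. It allows dependent sub-Gaussian keys, provided that they are independent of the query and each retains a fixed share of independent Gaussian noise. For i.i.d. Gaussian keys independent of the query, we give an asymptotic formula that is uniform in the temperature, dimension and query law, and use it to find exact leading constants. Finally, the exponent $1/2+1/d$ also holds for self-attention on non-degenerate correlated Gaussian tokens with fixed full-rank weights.

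## 1. Introduction

The probabilities in a row of softmax attention sum to one, so a longer context leaves less mass for each token. A common remedy is to multiply the logits by an inverse temperature $T(L)$ that grows with the context length. The choice $\log L$ is used in practice (Nakanishi, 2025), and theoretical models have led to both $\sqrt{\log L}$ (Giorlandino & Goldt, 2026) and $\log L$ (Chen et al., 2026).

Hilton-Jones, Norman and Zhu (2026), henceforth HNZ, studied this choice through Aitchison geometry. Their Proposition 4.1 concerns independent isotropic Gaussian queries and keys. It states that if $\mathbb E[\log p_{\max}]\ge\log C$ at every context length, for a constant $C$, then $T(L)=\Omega(\sqrt{\log L})$. They stress that this condition is only necessary. Two questions are left open: *1) Which scaling is both necessary and sufficient? 2) How does it depend on the head dimension and on the covariances of the queries and keys?*

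The answers depend on rare queries. A query with norm well below order $\sqrt{\log L}/T$ produces a diffuse row, which contributes order $\log L$ to $-\log p_{\max}$. In a fixed dimension $d$, such queries have probability of order $(\sqrt{\log L}/T)^d$. Keeping the product bounded calls for $T$ of order $(\log L)^{1/2+1/d}$. We prove that this is the correct order, and identify what replaces it for a general spectrum.

Our contributions are as follows:

- We prove matching upper and lower bounds on the required scaling for centred Gaussian queries and every covariance spectrum, under the two assumptions on the keys in Section 2 (Theorem 3.1). In the model of HNZ, the order is $(\log L)^{1/2+1/d}$.
- For i.i.d. Gaussian keys independent of the query, we determine $\mathbb E[\log p_{\max}]$ up to a factor $1+o(1)$, uniformly over all other parameters (Theorem 4.1). This gives exact constants and a transition at $d\asymp\log\log L$ (Corollary 4.2).
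- In fixed dimension, we show that the improved lower bound needs only sub-Gaussian keys and a query density bounded below near the origin, with no independence assumption. We match it for self-attention on non-degenerate correlated Gaussian tokens (Theorem 5.1).

### Related Work

**Critical Scaling** Giorlandino & Goldt (2026) obtain $\sqrt{\log L}$ from the Random Energy Model (REM). Hayase & Karakida (2026) characterise the critical scale of a given row by counting the logits near its maximum. Bruno et al. (2026) derive scaling limits for random keys, which are governed by the keys nearest to the query. Closest to our setting, Yang (2026) treats Gaussian self-attention in fixed dimension. At the scale $\sqrt{\log L}$, he shows that the expected sum of squared attention probabilities converges to an average over the query norm. We compare these results with ours in Section 4.

**Random Energy Model** Given the query, i.i.d. Gaussian keys form a REM. Its free energy and finite-size corrections go back to Derrida (1981), and its limit laws were proved by Bovier et al. (2002). The weights in the frozen phase have a Poisson–Dirichlet law (see Pitman & Yor, 1997). The individual regimes of Theorem 4.1, including the function $f$ defined there, come from this theory. We need a single estimate that is uniform across the regimes, since the query norm makes the effective temperature random.

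**Small Balls and Isolation** Gaussian small-ball probabilities are known to be linked with quantisation (Dereich et al., 2003), and Mourtada (2026) gives general two-sided estimates. We prove the explicit Euclidean version that we need by standard methods. Our upper bound conditions on all competitors of a token. This idea is familiar from the winner gap in smoothed analysis (Beier & Vöcking, 2006) and from anti-concentration of Gaussian maxima (Chernozhukov et al., 2015; see also arXiv:2612.44832).

## 2. Sharpness and Aitchison Distance

**Attention Mechanism** Let $q,k_1,\dots,k_L\in\mathbb R^d$ be a query and $L\ge2$ keys. The logits are $z_j=q^\top k_j/\sqrt d$, and the attention probabilities are $\mathbf p=\operatorname{softmax}(T\mathbf z)$. Throughout, we write

$$\ell=\log L,\qquad a=\sqrt{2\ell},\qquad Z=\frac1{p_{\max}}=\sum_{j=1}^L e^{-T(\max_i z_i-z_j)}.$$

We study the quantities

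$$H_L(T)=\mathbb E\log Z=-\mathbb E\log p_{\max},\qquad T_h(L)=\inf\{T\ge0:H_L(T)\le h\}.$$

The function $H_L$ is continuous and non-increasing, with values in $[0,\ell]$. The criterion of HNZ with $C=e^{-h}$ is therefore equivalent to $T(L)\ge T_h(L)$.

**Key Models** Fix a positive semidefinite matrix $\Sigma$. Our lower and upper bounds use the following assumptions, respectively.

**(A)** The family of keys is independent of $q$. For some $\mu\in\mathbb R^d$, every key satisfies $\mathbb E e^{v^\top(k_j-\mu)}\le e^{v^\top\Sigma v/2}$ for all $v$. The keys may depend on each other arbitrarily.

**(B)** There is $\kappa>0$ such that, possibly on an enlarged probability space, every key can be written as $k_j=w_j+\kappa\Sigma^{1/2}\varepsilon_j$. Here $\varepsilon_j\sim\mathcal N(0,I_d)$ is independent of $(q,w_j,(k_i)_{i\ne j})$.

Keys that are i.i.d. $\mathcal N(\mu,\Sigma)$ and independent of $q$ satisfy both assumptions with $\kappa=1$. We call this the *independent model*. Both also hold for jointly Gaussian keys, independent of $q$ and with a common mean, whose covariance is $\mathbf C\otimes\Sigma$ for a correlation matrix $\mathbf C\succeq\kappa^2I_L$. This covers equicorrelated and autoregressive contexts.

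The *HNZ model* is the independent model with $q,k_j\sim\mathcal N(0,\phi^2I_d)$.

**Aitchison Distance of a Row** Define

$$R=\sqrt{q^\top\Sigma q/d}.$$

The normalised Aitchison distance (Aitchison, 1982) from $\mathbf p$ to the uniform vector is the empirical standard deviation of the scaled logits. In the independent model with fixed $d$ and $T$, it converges almost surely to $TR$. HNZ bound the scaling through the mean of this distance. We will see that its lower tail, at probability $1/\log L$, determines the answer.

**Query-Key Spectrum** Suppose that $q\sim\mathcal N(0,\Sigma_q)$ and that $S=\Sigma_q^{1/2}\Sigma\Sigma_q^{1/2}/d$ is non-zero. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be its non-zero eigenvalues. Then $R^2$ has the law of $\sum_i\lambda_i\xi_i^2$, with independent standard normals $\xi_i$. For $r\ge0$, define

$$D(r)=\sum_{i=1}^n\min(\lambda_i,\theta),\quad\text{where }\theta\in(0,\lambda_1]\text{ solves }\ \frac12\sum_{i=1}^n\Big(\log\frac{\lambda_i}{\theta}\Big)_+=r. \tag{1}$$

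This is the distortion-rate function of $\mathcal N(0,S)$, given by reverse water-filling (Cover & Thomas, 2006). Only the definition (1) is used below.

## 3. The Order of the Temperature Scaling

**Theorem 3.1.** *(**Necessary and Sufficient Scaling**) Let $q$ be centred Gaussian with $S\ne0$. Let $L\ge2$ and $0<h\le\ell/4$, and put*

$$\tau=\sqrt{\frac{\log L}{D\big(\log\frac{\log L}{4h}\big)}}.$$

1. *Under (A), $H_L(T)>h$ for every $T<\tau/4$.*
2. *Under (B), $H_L(T)\le h$ for every $T\ge K_h\tau/\kappa$. The constant $K_h$ depends only on $h$, and one may take $K_h=57$ for all $h\ge1$.*

*Under both assumptions, $\tau/4\le T_h(L)\le K_h\tau/\kappa$.*

*Proof Sketch:* Given the query, a row costs at least $\ell/2$ when $TR\le a/4$. It costs at most $\log(1+6a/(\kappa TR))$ when $\kappa TR\ge2a$. The threshold is therefore set by the quantile of $R$ at a level of order $h/\ell$. We show that the quantile at level $e^{-r}$ is comparable to $\sqrt{D(r)}$. The full proof is in Appendices A.1–A.3.

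For a fixed $h$, the argument of $D$ can be replaced by $\log\log L$ at the cost of a constant factor. Indeed, raising $r$ by $s$ lowers $\theta$ by a factor of at most $e^{2s}$, so $e^{-2s}D(r)\le D(r+s)\le D(r)$.

In the HNZ model, all $d$ eigenvalues equal $\phi^4/d$. Hence $D(r)=\phi^4e^{-2r/d}$, which gives the following.

**Corollary 3.2.** *(**Isotropic Queries and Keys**) In the HNZ model, for all $d\ge1$, $h>0$ and $L\ge e^{4h}$,*

$$\frac14\ \le\ \frac{T_h(L)}{\phi^{-2}(4h)^{-1/d}\,(\log L)^{1/2+1/d}}\ \le\ K_h.$$

For fixed $h$ and $\phi$, the order $\sqrt{\log L}$ thus suffices if and only if $d=\Omega(\log\log L)$. The order $\log L$ is exactly right for $d=2$, too small for $d=1$, and larger than necessary for $d\ge3$.

**Decaying Spectra** Take $\lambda_i=i^{-\beta}$ with $\beta>1$, and let $d/\log\log L\to\infty$. The level $\theta=j^{-\beta}$, for $2\le j\le d$, gives $r=\frac\beta2\log(j^j/j!)\asymp j$ and $D\asymp j^{1-\beta}$. In the independent model, with $h$ fixed, it follows that

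$$T_h(L)\asymp\sqrt{\log L}\,(\log\log L)^{(\beta-1)/2}.$$

A large head dimension alone does not restore the order $\sqrt{\log L}$.

**Comparison to Entropy Measures** The Shannon entropy of $\mathbf p$ lies between its Rényi entropies of orders $\infty$ and $1/2$. It therefore lies between $\log Z$ at $T$ and $2\log Z$ at $T/2$. The scaling needed to keep the expected entropy below $h$ is consequently between $T_h$ and $2T_{h/2}$, so Theorem 3.1 also gives its order.

## 4. Exact Asymptotics with Independent Keys

Let $\gamma$ be Euler's constant, and define

$$f(\alpha)=\frac{\log\Gamma(1-\alpha)}{\alpha}-\gamma=\sum_{m\ge2}\frac{\zeta(m)}{m}\alpha^{m-1},\qquad 0<\alpha<1.$$

Set $f(0)=0$ and $f=\infty$ on $[1,\infty]$. The function $f$ increases continuously from $0$ to $\infty$ on $[0,1)$. For $h>0$, let $\alpha_h$ solve $f(\alpha_h)=h$. For $t\ge0$, put

$$\Psi_L(t)=\tfrac12(a-t)_+^2+\min\{f(a/t),\ \log a\}.$$

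**Theorem 4.1.** *(**Uniform Asymptotic Formula**) There is a universal sequence $\epsilon_L\to0$ with the following property. In the independent model, for every $d$, $\mu$, $\Sigma$, every law of $q$ and every $T\ge0$,*

$$(1-\epsilon_L)\,\mathbb E\Psi_L(TR)\ \le\ H_L(T)\ \le\ (1+\epsilon_L)\,\mathbb E\Psi_L(TR).$$

*Proof Sketch:* We condition on the query and then on the largest logit. The conditional mean of $Z-1$ is an explicit multiple of the Gaussian Mills ratio. Its logarithm determines the answer when $\Psi_L$ is large. When $\Psi_L$ is bounded, we pass to a Poisson limit in a way that preserves relative errors as $a/t\to0$. See Appendix A.4.

The two terms of $\Psi_L$ account for diffuse rows and condensed rows, respectively. Which term sets the threshold depends on the dimension.

**Corollary 4.2.** *(**Leading Constants**) Fix $h>0$ and let $L\to\infty$.*

1. *In the independent model with a centred Gaussian query and a fixed $S$ of rank $n\ge1$, put*
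$$A_S=\frac{1}{(n+1)\,\Gamma(\frac n2+2)\sqrt{\lambda_1\cdots\lambda_n}}.$$
*Then $H_L(\beta\ell^{1/2+1/n})\to A_S\beta^{-n}$ for every $\beta>0$, and*
$$T_h(L)\sim(A_S/h)^{1/n}(\log L)^{1/2+1/n}.$$

2. *In the HNZ model, let $d=d(L)\to\infty$ at any rate. Put $I(x)=\frac{x^2-1}2-\log x$, and let $x_L\in(0,1)$ solve $d\,I(x_L)=\log\log L$. Then*
$$T_h(L)\sim\frac{\sqrt{2\log L}}{\phi^2\min\{x_L,\alpha_h\}}.$$

The proof is in Appendix A.5. Part 2 shows a transition at $d\sim(\log\log L)/I(\alpha_h)$. Above this dimension, the constant is the one for i.i.d. Gaussian logits. Below it, small queries raise the threshold. For the target $C=1/2$, we have $\alpha_h\approx0.57$, and the transition is near $d=4.5\log\log L$.

**Comparison with Other Scaling Laws** In the setting of part 1, Theorem 4.1 also gives

$$\frac{H_L(\beta\sqrt{\log L})}{\log L}\longrightarrow\mathbb E\Big(1-\frac{\beta R}{\sqrt2}\Big)_+^2>0\qquad\text{for every }\beta>0.$$

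No constant multiple of $\sqrt{\log L}$ keeps $H_L$ bounded, or even makes it $o(\log L)$.

This is consistent with Giorlandino & Goldt (2026), Hayase & Karakida (2026) and Yang (2026). A typical row does condense at the scale $\sqrt{\log L}$. A bounded statistic, such as the sum of squared probabilities, is unaffected in the limit by queries of vanishing probability. The criterion of HNZ is stricter because $-\log p_{\max}$ can be as large as $\log L$.

**Normalised Queries** Suppose that the query is normalised so that $R=\sigma>0$ is constant. Theorem 4.1 then gives $T_h(L)\sim\sqrt{2\log L}/(\sigma\alpha_h)$ in every dimension. With isotropic Gaussian keys, normalising the length of the query therefore removes the factor $(\log L)^{1/d}$.

## 5. Dependent Queries and Keys

In self-attention, the query and keys are computed from the same tokens, so (A) generally fails. The exponent in fixed dimension is unchanged. Below, $V_d$ denotes the volume of the unit ball in $\mathbb R^d$.

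**Theorem 5.1.** *(**Scaling under Dependence**) Fix $d$. All constants in the assumptions are independent of $L$.*

1. *Suppose that $q$ has a density at least $p_0>0$ on a fixed ball around the origin. Suppose that, for some $\mu\in\mathbb R^d$, every coordinate of every $k_j-\mu$ has two-sided tail at most $2e^{-x^2/(2s^2)}$. Then, for any joint law of the query and keys and every $\beta>0$,*
$$\liminf_{L\to\infty}H_L(\beta\ell^{1/2+1/d})\ge\frac{p_0V_d}{2(8s\beta)^d}.$$

2. *Let $x_1,\dots,x_L\in\mathbb R^{d_0}$ be jointly Gaussian tokens, each with law $\mathcal N(0,I)$. Suppose that the conditional covariance of each token, given all the others, is at least $\kappa^2I$ for some $\kappa>0$. Let $W_Q,W_K\in\mathbb R^{d\times d_0}$ be fixed matrices of rank $d$, and set*
$$q=O_LW_Qx_L,\qquad k_j=O_jW_Kx_j\quad(1\le j\le L),$$
*where the $O_j$ are deterministic orthogonal matrices. Then $\mathbb E\log p_{\max}$ is bounded below over all $L$ if and only if $T(L)=\Omega((\log L)^{1/2+1/d})$.*

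Part 2 includes the query's own key. The matrices $O_j$ allow for rotary position embeddings. The proof is in Appendix A.6.

## 6. Discussion and Conclusion

In the HNZ model, keeping the expected log maximum probability above a constant requires a scaling of order $(\log L)^{1/2+1/d}$, and this order suffices. For general covariances, the correction to $\sqrt{\log L}$ is determined by reverse water-filling at rate $\log\log L$. In terms of Aitchison geometry, the relevant quantity is a lower quantile of the distance to uniform.

The correction is numerically small for wide isotropic heads. For $d=128$ and $L=10^6$, the factor $(\log L)^{1/d}$ is about $1.02$. It is larger when the query-key spectrum is concentrated on a few directions. Our results concern one attention row under the stated distributional assumptions, and we have not tested them on trained models. We also give no rate for $\epsilon_L$ in Theorem 4.1, and the leading constant for correlated keys remains open.

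## References

- Aitchison, J. The statistical analysis of compositional data. *J. R. Stat. Soc. B*, 44, 1982.
- Beier, R. and Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 35, 2006.
- Bovier, A., Kurkova, I., and Löwe, M. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 30, 2002.
- Bruno, G., Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. Scaling limits of long-context transformers. arXiv:2605.08505, 2026.
- Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. Critical attention scaling in long-context transformers. 2026.
- Chernozhukov, V., Chetverikov, D., and Kato, K. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Relat. Fields*, 162, 2015.
- Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. 2nd edition, Wiley, 2006.
- Dereich, S., Fehringer, F., Matoussi, A., and Scheutzow, M. On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *J. Theoret. Probab.*, 16, 2003.
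- Derrida, B. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24, 1981.
- Giorlandino, A. and Goldt, S. Two failure modes of deep transformers and how to avoid them. 2026.
- Hayase, T. and Karakida, R. A unified framework for critical scaling of inverse temperature in self-attention. arXiv:2605.12697, 2026.
- Hilton-Jones, S., Norman, T. J., and Zhu, Z. Modelling attention with Aitchison geometry: token distinguishability and temperature scaling. *ICML*, 2026.
- Leadbetter, M. R., Lindgren, G., and Rootzén, H. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
- Mourtada, J. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.
- Nakanishi, K. M. Scalable-softmax is superior for attention. 2025.
- *Near-optimal clusters in dependent Gaussian vectors.* arXiv:2612.44832.
- Pitman, J. and Yor, M. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.*, 25, 1997.
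- Yang, N. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

## A. Theoretical Derivations

Sections A.1–A.3 prove Theorem 3.1. Sections A.4 and A.5 prove Theorem 4.1 and Corollary 4.2, and Section A.6 proves Theorem 5.1.

Write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. We use three standard facts.

First, if $X_1,\dots,X_L$ satisfy $\mathbb Ee^{sX_j}\le e^{s^2/2}$ for all $s$, then $\mathbb E\max_jX_j\le a$. No independence is needed.

Second, $\bar\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. Hence

$$L\bar\Phi(a+x)\le\tfrac12e^{-ax},\qquad x\ge0. \tag{2}$$

Third, the Mills ratio

$$\rho(u)=\frac{\bar\Phi(u)}{\varphi(u)}=\int_0^\infty e^{-uv-v^2/2}\,dv$$

is decreasing and log-convex. For $u>0$, it satisfies $\rho(u)\le1/u$ and $\rho(u)\asymp1/(1+u)$, and $u\rho(u)\to1$ as $u\to\infty$. For $u\le0$, it satisfies $\log\rho(u)=u^2/2+O(1)$. Completing the square gives

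$$\int_{-\infty}^xe^{-t(x-y)}\varphi(y)\,dy=\varphi(x)\rho(t-x). \tag{3}$$

### A.1. Lower Tail of the Aitchison Distance

**Lemma A.1.** *Let $R^2=\sum_i\lambda_i\xi_i^2$, let $r\ge0$, and write $D=D(r)$. Then*

$$\mathbb P(R^2\le2D)\ge\tfrac12e^{-r},\qquad\quad \mathbb P(R\le y\sqrt D)\le\sqrt e\,y\,e^{-r}\quad(0<y\le e^{-1/2}).$$

*Proof.* Put $\theta_i=\min(\lambda_i,\theta)$, with $\theta$ as in (1). Let $P$ and $Q$ be the centred product Gaussian laws on $\mathbb R^n$ with variances $\lambda_i$ and $\theta_i$. Since $\theta_i\le\lambda_i$,

$$\frac{dP}{dQ}\ge\prod_i(\theta_i/\lambda_i)^{1/2}=e^{-r}.$$

Markov's inequality gives $Q(\|x\|^2\le2D)\ge1/2$. This proves the first bound.

For the second, put $N=D/\theta\ge1$ and $u=1/(y^2\theta)$. Chernoff's inequality gives

$$\mathbb P(R^2\le y^2D)\le e^{N/2}\prod_i(1+u\lambda_i)^{-1/2}.$$

If $\lambda_i\ge\theta$, then $1+u\lambda_i\ge(\lambda_i/\theta)y^{-2}$. If $\lambda_i<\theta$, Bernoulli's inequality gives

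$$1+u\lambda_i\ge(1+y^{-2})^{\lambda_i/\theta}\ge y^{-2\lambda_i/\theta}.$$

Hence $\prod_i(1+u\lambda_i)\ge e^{2r}y^{-2N}$, and the probability is at most $e^{-r}(\sqrt e\,y)^N$. The claim follows because $\sqrt e\,y\le1$ and $N\ge1$. $\square$

### A.2. Isolation of the Largest Logit

**Lemma A.2.** *Let $y_j=b_j+g_j$ for $1\le j\le L$, where each $g_j$ is standard normal and independent of $(b_j,(y_i)_{i\ne j})$. For $t>a$,*

$$\mathbb E\sum_{j=1}^Le^{-t(\max_iy_i-y_j)}\le1+\frac{3a}{t-a}.$$

*Proof.* Put $x_j=\max_{i\ne j}y_i-b_j$, which is independent of $g_j$. Ties have probability zero. The events $\{g_j>x_j\}$, which identify the largest coordinate, therefore partition the probability space up to a null set.

Let $w(x)$ denote the integral in (3). The expectation in the lemma equals

$$1+\sum_j\mathbb E\big[e^{-t(x_j-g_j)}\mathbf 1\{g_j<x_j\}\big]=1+\sum_j\mathbb Ew(x_j).$$

Put $u=t-a$ and $x_0=a+u/2$. For $x\le x_0$, equation (3) gives $w(x)\le2\varphi(x)/u$. For $x>x_0$, splitting the integral at $x_0$ gives $w(x)\le w(x_0)+\bar\Phi(x_0)$. Hence

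$$\sum_j\mathbb Ew(x_j)\le\frac2u\sum_j\mathbb E\varphi(x_j)+\frac2uL\varphi(x_0)+L\bar\Phi(x_0).$$

Since $\varphi(x)=\int_x^\infty y\varphi(y)\,dy$,

$$\sum_j\mathbb E\varphi(x_j)=\sum_j\mathbb E\big[g_j\mathbf 1\{g_j>x_j\}\big]\le\mathbb E\max_jg_j\le a.$$

Also, $L\varphi(x_0)\le L\varphi(a)=1/\sqrt{2\pi}$. By (2), $L\bar\Phi(x_0)\le\frac12e^{-au/2}\le1/(eau)$. Finally, $a\ge\sqrt{2\log2}>1.17$, so

$$\frac2{\sqrt{2\pi}}+\frac1{ea}<1.12<a.$$

The sum is therefore at most $3a/u$. $\square$

### A.3. Proof of Theorem 3.1

Put $r=\log(\ell/(4h))$ and $D=D(r)$, so that $\ell e^{-r}=4h$ and $\tau=\sqrt{\ell/D}$.

**Lower Bound** Let $\bar z$ be the average logit. The arithmetic-geometric mean inequality gives

$$\log Z\ge\ell-T\big(\max_jz_j-\bar z\big). \tag{4}$$

This is the inequality used by HNZ. We apply it conditionally on the query and combine it with $\log Z\ge0$.

Under (A), given $q$, the variables $z_j-q^\top\mu/\sqrt d$ are centred and sub-Gaussian with variance proxy $R^2$. Thus

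$$\mathbb E[\log Z\mid q]\ge(\ell-aTR)_+.$$

If $T<\tau/4$ and $R^2\le2D$, then $aTR\le2T\sqrt{\ell D}<\ell/2$. Lemma A.1 now gives

$$H_L(T)>\frac\ell2\cdot\frac{e^{-r}}2=h.$$

**Upper Bound** Under (B), condition on $q$, noting that $R>0$ almost surely. The variables $y_j=z_j/(\kappa R)$ satisfy the assumptions of Lemma A.2, with $g_j=q^\top\Sigma^{1/2}\varepsilon_j/(\sqrt d\,R)$. Apply the lemma with $t=\kappa TR$. Whenever $t\ge2a$, Jensen's inequality gives

$$\mathbb E[\log Z\mid q]\le\log(1+6a/t).$$

For all other queries, we use $\log Z\le\ell$.

Take $T=Ka/(\kappa\sqrt D)=\sqrt2K\tau/\kappa$ with $K\ge2\sqrt e$, and put $Y=R/\sqrt D$. Then $t=KaY$, so

$$H_L(T)\le\ell\,\mathbb P(Y<2/K)+\mathbb E\log\Big(1+\frac6{KY}\Big).$$

By Lemma A.1, the first term is at most $8\sqrt e\,h/K$.

The same lemma implies that $\mathbb P(Y\le y)\le\sqrt e\,y$ for all $y>0$. Hence $\sqrt e\,Y$ stochastically dominates a uniform variable on $(0,1)$. With $b=6\sqrt e/K$, the second term is at most

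$$\int_0^1\log(1+b/u)\,du=\log(1+b)+b\log(1+1/b).$$

Both bounds tend to zero as $K\to\infty$. Their sum is therefore at most $h$ for some $K$ depending only on $h$.

For $K=40$, the sum is less than $0.33h+0.63$, which is less than $h$ when $h\ge1$. Since $40\sqrt2<57$ and $H_L$ is non-increasing, the theorem follows. $\square$

### A.4. Proof of Theorem 4.1

Let $g_1,\dots,g_L$ be i.i.d. standard normals with maximum $M$. In this section, write

$$Z=\sum_je^{-t(M-g_j)},\qquad F_L(t)=\mathbb E\log Z.$$

Conditioning on $q$ gives $H_L(T)=\mathbb EF_L(TR)$. It is therefore enough to prove

$$\sup_{t\ge0}\big|F_L(t)/\Psi_L(t)-1\big|\longrightarrow0. \tag{5}$$

By passing to subsequences, it suffices to show that the ratio tends to one along sequences $t=t_L$ of two kinds: those with $\Psi_L(t)\to\infty$, and those with $\Psi_L(t)$ bounded.

**Conditioning on the Maximum** Given $M$, the other $L-1$ variables are i.i.d. normals conditioned to lie below $M$. By (3),

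$$U:=\mathbb E[Z-1\mid M]=W\rho(t-M),\qquad W:=(L-1)\frac{\varphi(M)}{\Phi(M)}.$$

Given $M$, the variable $Z-1$ is a sum of independent variables in $[0,1]$. For $0<s\le1$ and $x\in[0,1]$, convexity gives $s^x\le1-x(1-s)$. Consequently,

$$\mathbb E[1/Z\mid M]=\int_0^1\mathbb E[s^{Z-1}\mid M]\,ds\le\int_0^1e^{-U(1-s)}\,ds\le1/U.$$

Jensen's inequality in both directions, together with $Z\ge1$, gives

$$\mathbb E(\log U)_+\le F_L(t)\le\mathbb E\log(1+U). \tag{6}$$

It is classical that $M-a\to0$ in probability (Leadbetter et al., 1983). Also, $\bar\Phi(M)$ is the minimum of $L$ independent uniforms, so $L\bar\Phi(M)$ converges in law to a unit exponential variable $E$. Since $a\rho(M)\to1$ and $\Phi(M)\to1$ in probability,

$$W/a\Longrightarrow E.$$

Integration by parts gives

$$\mathbb EW=L\int\varphi\,(\Phi^{L-1})'=\int x\,L\varphi(x)\Phi(x)^{L-1}\,dx=\mathbb EM\le a.$$

The variables $W/a$ are non-negative and converge in law to $E$, and their means are at most $\mathbb EE=1$. They are therefore uniformly integrable.

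**The Case $\Psi_L(t)\to\infty$** Put $G=\log(1+a\rho(t-a))$. We first check that, uniformly in $t\ge0$,

$$G=\Psi_L(t)+O(1). \tag{7}$$

For $t\le a$, both sides equal $\frac12(a-t)^2+\log a+O(1)$. For $t=a+u$ with $u>0$, the identity $\Gamma(1-\alpha)=\Gamma(2-\alpha)/(1-\alpha)$ shows that $f(\alpha)=-\log(1-\alpha)+O(1)$ on $(0,1)$. Hence $f(a/t)=\log(1+a/u)+O(1)$. Considering $u<1$ and $u\ge1$ separately, both sides of (7) equal $\log(1+a/(1+u))+O(1)$.

Next, $-(\log\rho)'(u)=1/\rho(u)-u$. This function is positive and decreasing, and $1/\rho(0)<1$. It is therefore at most $1+(-u)_+$, which gives

$$|\log\rho(u-v)-\log\rho(u)|\le|v|\big(1+(-u)_++|v|\big). \tag{8}$$

For the upper bound, put $v=(M-a)_+$. By (2), $\mathbb Ev\le1/a$ and $\mathbb Ev^2\le2/a^2$. We have $1+U\le(1+W/a)(1+a\rho(t-a-v))$. Using (6), (8) and $\mathbb EW\le a$, we obtain

$$F_L(t)\le\log2+G+\mathbb E[v(1+a+v)]=\Psi_L(t)+O(1).$$

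For the lower bound, write

$$\log U=\log(W/a)+\log\big(a\rho(t-a)\big)+\big[\log\rho(t-M)-\log\rho(t-a)\big].$$

The first term is bounded in probability. The second is $\Psi_L(t)+O(1)$, by (7) and $G\to\infty$. The third is $o_{\mathbb P}(1+\Psi_L(t))$, by (8), the convergence $M-a\to0$, and the bound $(a-t)_+\le1+\Psi_L(t)$.

Thus $\log U/\Psi_L(t)\to1$ in probability. Fatou's lemma and (6) give $\liminf F_L(t)/\Psi_L(t)\ge1$, which settles this case.

**The Case of Bounded $\Psi_L(t)$** Put $\alpha_L=a/t$. Since $\log a\to\infty$, for large $L$ we have $\Psi_L(t)=f(\alpha_L)$ and $\alpha_L\le\alpha_*$ for some $\alpha_*<1$. Passing to a subsequence, assume that $\alpha_L\to\alpha\in[0,1)$. Define

$$\eta_\alpha(s)=\int_0^\infty\big(1-e^{-se^{-v}}\big)e^{\alpha v}\,dv,\qquad \mathcal K(\alpha)=\int_0^\infty\frac{\eta_\alpha(s)}{1+\alpha\eta_\alpha(s)}\,\frac{e^{-s}}s\,ds.$$

Since $\eta_\alpha(s)\le s/(1-\alpha)$, dominated convergence shows that $\mathcal K$ is continuous on $[0,1)$. It is also positive. We claim that

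$$F_L(t)/\alpha_L\longrightarrow\mathcal K(\alpha). \tag{9}$$

Let $\mathcal A=\{M\le(a+t)/2\}$. By (2), the contribution of its complement to $F_L(t)/\alpha_L$ is at most

$$\frac{\ell}{\alpha_L}e^{-a(t-a)/2}\le\frac{at}2e^{-(1-\alpha_*)at/2}\longrightarrow0.$$

On $\mathcal A$, we use Frullani's formula,

$$\log Z=\int_0^\infty\big(1-e^{-s(Z-1)}\big)\frac{e^{-s}}s\,ds. \tag{10}$$

Conditional independence, with the substitution $g=M-v/t$, gives

$$\mathbb E\big[e^{-s(Z-1)}\mid M\big]=\Big(1-\frac J{L-1}\Big)^{L-1},$$

where $0\le J\le L-1$ and

$$\frac J{\alpha_L}=\frac Wa\int_0^\infty\big(1-e^{-se^{-v}}\big)e^{Mv/t-v^2/(2t^2)}\,dv.$$

Since $M/t\to\alpha$ in probability and $t\to\infty$, we have $J/\alpha_L\Rightarrow E\eta_\alpha(s)$. Moreover, $|(1-J/(L-1))^{L-1}-e^{-J}|\le J^2/(L-1)$ and $\mathbb P(\mathcal A)\to1$. Therefore,

$$X_L(s):=\frac{\mathbf 1_{\mathcal A}}{\alpha_L}\Big[1-\Big(1-\frac J{L-1}\Big)^{L-1}\Big]\Longrightarrow\frac{1-e^{-\alpha E\eta_\alpha(s)}}\alpha,$$

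where the limit is read as $E\eta_0(s)$ if $\alpha=0$.

On $\mathcal A$, we have $M/t\le(1+\alpha_*)/2$, and so

$$0\le X_L(s)\le\mathbf 1_{\mathcal A}\frac J{\alpha_L}\le\frac{2s}{1-\alpha_*}\cdot\frac Wa.$$

Uniform integrability of $W/a$ gives $\mathbb EX_L(s)\to\eta_\alpha(s)/(1+\alpha\eta_\alpha(s))$. We also have $\mathbb EX_L(s)\le2s/(1-\alpha_*)$. Dominated convergence in (10) proves (9).

**Identifying the Limit** It remains to show that $\alpha\mathcal K(\alpha)=f(\alpha)$ for $0<\alpha<1$. Let $P_1<P_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put

$$Q=\sum_{j\ge1}P_j^{-1/\alpha},\qquad Z_\infty=P_1^{1/\alpha}Q.$$

Given $P_1$, the remaining points form a Poisson process on $(P_1,\infty)$. The Laplace functional, with the substitution $x=P_1e^{\alpha v}$, gives

$$\mathbb Ee^{-s(Z_\infty-1)}=\mathbb Ee^{-\alpha P_1\eta_\alpha(s)}=\frac1{1+\alpha\eta_\alpha(s)}.$$

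By (10), $\mathbb E\log Z_\infty=\alpha\mathcal K(\alpha)$.

The Laplace functional also gives $\mathbb Ee^{-sQ}=\exp(-\Gamma(1-\alpha)s^\alpha)$. If $E$ is a unit exponential independent of $Q$, this says that $\Gamma(1-\alpha)(E/Q)^\alpha$ is a unit exponential. Taking logarithms and using $\mathbb E\log E=-\gamma$, we find

$$\mathbb E\log Q=\frac{\log\Gamma(1-\alpha)+\gamma}\alpha-\gamma.$$

Adding $\mathbb E\log P_1^{1/\alpha}=-\gamma/\alpha$ gives $\mathbb E\log Z_\infty=f(\alpha)$.

By (9) and the continuity and positivity of $\mathcal K$,

$$\frac{F_L(t)}{\Psi_L(t)}=\frac{F_L(t)/\alpha_L}{\mathcal K(\alpha_L)}\longrightarrow1.$$

This proves (5) and the theorem. $\square$

### A.5. Proof of Corollary 4.2

With $x=a/T$, Theorem 4.1 reads $H_L(T)=(1+o(1))(H'+H'')$, where

$$H'=\ell\,\mathbb E(1-R/x)_+^2,\qquad H''=\mathbb E\min\{f(x/R),\log a\}.$$

**Fixed Spectrum** Integrating the Gaussian density over a small ellipsoid gives

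$$\mathbb P(R\le y)\sim c_Sy^n\quad(y\to0),\qquad c_S=\frac1{2^{n/2}\Gamma(\frac n2+1)\sqrt{\lambda_1\cdots\lambda_n}}.$$

The density is largest at the origin, so $\mathbb P(R\le y)\le c_Sy^n$ for all $y$.

For $T=\beta\ell^{1/2+1/n}$, we have $x\to0$ and $\ell x^n=2^{n/2}\beta^{-n}$. Dominated convergence gives

$$H'=\ell\int_0^12(1-u)\,\mathbb P(R\le xu)\,du\longrightarrow\frac{2^{n/2+1}c_S\,\beta^{-n}}{(n+1)(n+2)}=A_S\beta^{-n}.$$

Also,

$$H''\le(\log a)\,\mathbb P(R\le2x)+\mathbb Ef\big(\min\{x/R,1/2\}\big)\longrightarrow0.$$

This proves the limit of $H_L$. Since $H_L$ is monotone, the formula for $T_h$ follows.

**Growing Dimension** By rescaling $T$, assume that $\phi=1$. Then $dR^2\sim\chi^2_d$ and $R\to1$ in probability. For $0<y\le1$,

$$\frac{c_0}{\sqrt d}\,e^{-dI(y)}\le\mathbb P(R\le y)\le e^{-dI(y)}, \tag{11}$$

where $c_0>0$ is absolute. The upper bound is Chernoff's inequality. For the lower bound, integrating the $\chi_d^2$ density gives

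$$\mathbb P(R\le y)\ge\frac{e^{-dy^2/2}(dy^2/2)^{d/2}}{\Gamma(d/2+1)},$$

and we apply Stirling's formula.

Fix $\delta\in(0,1)$ with $b=(1+\delta)\alpha_h<1$. Since $-I'(y)=(1-y^2)/y$,

$$I(y)-I(y')\ge(1-b^2)\log(y'/y),\qquad 0<y<y'\le b. \tag{12}$$

Put $x_*=\min\{x_L,\alpha_h\}$. Below, $c$ denotes a positive constant depending only on $\delta$ and $h$.

First take $x=(1-\delta)x_*$ and $x'=(1-\delta/2)x_*$. By (11), (12) and $dI(x_*)\ge\log\ell$,

$$\mathbb P(R\le x')\le e^{-cd}/\ell.$$

Thus $H'\to0$, and the event $\{R\le x'\}$ contributes $o(1)$ to $H''$. On its complement,

$$\frac xR\le\min\Big\{\frac{(1-\delta)\alpha_h}R,\ \frac{1-\delta}{1-\delta/2}\Big\}.$$

Bounded convergence gives $\limsup H_L(a/x)\le f((1-\delta)\alpha_h)<h$.

Now take $x=(1+\delta)x_*$. Along any subsequence with $x_*=\alpha_h$, Fatou's lemma gives $\liminf H''\ge f(b)>h$. Along any subsequence with $x_*=x_L$, put $x'=(1+\delta/2)x_L$. By (11) and (12),

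$$H'\ge\ell\,(1-x'/x)^2\,\mathbb P(R\le x')\ge c\,e^{cd}/\sqrt d\longrightarrow\infty.$$

Hence $\liminf H_L(a/x)>h$.

For large $L$, the threshold $T_h(L)$ therefore lies between $a/((1+\delta)x_*)$ and $a/((1-\delta)x_*)$. Letting $\delta\to0$ completes the proof. $\square$

### A.6. Proof of Theorem 5.1

**Part 1** By a union bound, with probability at least $1-2d/L$, every coordinate of every $k_j-\mu$ is at most $2s\sqrt\ell$ in absolute value. On this event,

$$\max_jz_j-\bar z\le4s\|q\|\sqrt\ell.$$

Let $T=\beta\ell^{1/2+1/d}$. If, in addition, $\|q\|\le\ell^{-1/d}/(8s\beta)$, then (4) gives $\log Z\ge\ell/2$. Whatever the dependence between these two events, for large $L$ we have

$$H_L(T)\ge\frac\ell2\Big(\frac{p_0V_d}{(8s\beta)^d\,\ell}-\frac{2d}L\Big).$$

This proves part 1.

**Part 2** The covariance of $q$ has fixed positive eigenvalues, and the coordinates of the keys are centred Gaussians with bounded variance. Part 1 therefore applies. If $T(L)/\ell^{1/2+1/d}\to0$ along a subsequence, then monotonicity and part 1, with $\beta$ arbitrarily small, give $H_L(T(L))\to\infty$ along that subsequence. This proves necessity.

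For sufficiency, let $s_0>0$ be the smallest singular value of $W_K$. For $j<L$, the residual $k_j-\mathbb E[k_j\mid(x_i)_{i\ne j}]$ is Gaussian and independent of the other tokens. Its covariance is at least $\kappa^2s_0^2I_d$. On an enlarged space, it is the sum of $\kappa s_0\varepsilon_j$ and an independent Gaussian vector, both independent of the other tokens. The query and the remaining keys are functions of those tokens. Thus $k_1,\dots,k_{L-1}$ satisfy (B) with $\Sigma=s_0^2I_d$.

The corresponding matrix $S$ has a fixed spectrum of rank $d$. For large $r$, equation (1) gives

$$D(r)=d(\lambda_1\cdots\lambda_d)^{1/d}e^{-2r/d}.$$

For each fixed $h\ge1$ and all large $L$, the quantity $\tau$ of Theorem 3.1 for these $L-1$ keys is therefore at most $C_1h^{-1/d}\ell^{1/2+1/d}$. Here $C_1$ does not depend on $h$ or $L$.

Suppose that $T(L)\ge\beta\ell^{1/2+1/d}$ for large $L$. Choose $h\ge1$ so that $57C_1h^{-1/d}/\kappa\le\beta$. Let $Z'$ be the reciprocal of the maximum probability in the row formed by the first $L-1$ keys. Theorem 3.1 gives $\mathbb E\log Z'\le h$ for large $L$.

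Adding one logit gives $Z\le Z'+1\le2Z'$, whether or not the new logit is the largest. Hence $H_L(T(L))\le h+\log2$ for large $L$. The finitely many remaining lengths are covered by $H_L\le\log L$. $\square$
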